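# Minimax Regret of Finding the Stable Mode of a Switched Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imagine that exactly one of $q$ unknown linear systems on $\mathbb R^d$ is stable, that every spectral radius differs from one by at least $\Delta$, and that we must find the stable system by switching along one trajectory with bounded noise. How many steps must be spent on unstable systems? Waiting for each instability to appear would take about $q/\Delta$ steps. We prove that for small $\Delta$ the answer is $(q/\Delta^d)^{2/(2d+1)}$, up to a factor $\log q$. The set-membership estimator certifies instability before exponential growth sets in. Moreover, the cost is sublinear in the number of systems, because a state built up by one of them can be used to test the others.

## I. Introduction

A controller that learns by trial must sometimes try a configuration that is unstable. The time needed to recognize and abandon such configurations is a basic cost of learning-based control.

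We study this cost in a bandit problem posed by Hespanhol and Aswani [1]. A fully observed switched linear system has $q$ unknown modes, exactly one of which is Schur stable, and its noise lies in a known convex set. They proposed a greedy policy based on the set-membership estimator and asked whether unstable modes are played finitely often. We ask how often they *must* be played.

Two features separate this problem from an ordinary bandit. The spectral radius is not a Lipschitz function of the matrix, so an accurate matrix estimate need not reveal stability. Also, the arms share a state that is never reset, so the information in a pull depends on all earlier pulls.

### A. Detecting Instability from Data

Supervisory controllers commonly reject a candidate after seeing the state or output grow [2], [3]. Sun and Jadbabaie [3] treat partial observations, Gaussian noise, and a known list of $q$ models. They need $O(q\log^2q)$ steps, in episodes of length at least of order $1/\Delta$. The same time scale governs least squares, which resolves a root near one to accuracy $1/n$ from $n$ samples [4]. Finite-sample least-squares bounds for the spectral radius appear in [5], and best-mode identification with control inputs and quadratic costs is studied in [6].

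For bounded noise, Li et al. [7] proved that the membership set has diameter $\widetilde O(1/n)$ when the states are bounded and the noise set is a box. This rate is optimal [8]. There are extensions to convex noise sets [9] and to marginally stable bilinear systems [10]. These bounds exclude unstable modes. They also determine the spectral radius only to about $n^{-1/d}$, which suggests $\Delta^{-d}$ samples per mode. In the scalar case, a hard edge in the noise law is known to speed up estimation at a unit root [11].

### B. Contributions

We determine the minimax regret up to a factor $\log q$. Let $\beta=2d/(2d+1)$.

1. The membership set decides stability, without error, in expected time $O(\Delta^{-\beta})$ (Theorem 1). This is much shorter than the time constant $1/\Delta$. The bound does not depend on the initial state, the norm of the matrix, or its eigenvectors.
2. When $\Delta$ is polynomially small in $q$, a switching policy finds the stable mode in expected time $O(q^{2/(2d+1)}\Delta^{-\beta}\log q)$ (Theorem 2). No relation between the modes is assumed.
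3. For uniform noise, among other laws, every policy has regret $\Omega(q^{2/(2d+1)}\Delta^{-\beta})$ (Theorem 3).

For $d=4$, the dimension simulated in [1], the rate is $q^{2/9}\Delta^{-8/9}$. We do not use the consistency theorem of [1]. We borrow the ideas of polynomial filtering of trajectories [12], barycentric spanners [13], and elimination by halving [14].

### C. Outline

Sects. II and III give notation and the model. Sect. IV analyzes a single mode, Sect. V constructs the policy, and Sect. VI proves the lower bound.

## II. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. Sums over $j<n$ start at $j=0$. Positive constants $c,C$ depend only on $d$ and the noise law, and they may change from line to line.

Given the matrix $A$ of the mode under discussion, define
$$\Gamma_n=\sum_{j<n}A^j(A^j)^\top,\qquad |x|_n=|\Gamma_n^{-1/2}x|,\qquad g_n(E)^2=\sum_{j<n}\|EA^j\|^2 .$$
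Let $\|\cdot\|_n$ be the operator norm induced by $|\cdot|_n$. The definitions give $|x|_n\le|x|$ and
$$|Ex|\le g_n(E)|x|_n,\qquad \Big|\sum_{j<n}A^jy_j\Big|_n^2\le\sum_{j<n}|y_j|^2. \tag{1}$$

We use Elsner's theorem [15]: every eigenvalue of $M'$ is within $(\|M\|_n+\|M'\|_n)^{1-1/d}\|M-M'\|_n^{1/d}$ of an eigenvalue of $M$.

## III. Problem Setup

As in [1], the system is
$$X_{t+1}=A_{\alpha_t}X_t+w_t ,$$
where $\alpha_t\in\{1,\dots,q\}$ is chosen from past observations, possibly at random. The $w_t$ are i.i.d. with mean zero. Their density $f$ is supported on a known compact convex set $\mathbf W$ with nonempty interior, and $f\ge\kappa>0$ on $\mathbf W$.

One unknown mode $s$ has $\rho(A_s)\le1-\Delta$, and all others have $\rho(A_p)\ge1+\Delta$. The *regret* is $\mathbb E\,\#\{t:\alpha_t\ne s\}$.

Given some transitions of a mode, its *membership set* is
$$\mathbf S=\{B: X_{t+1}-BX_t\in\mathbf W\text{ for each of these transitions}\}.$$
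This set is convex and contains the true matrix. We call its elements *feasible*.

The noise is bounded and has positive definite covariance. Hence any fixed linear function $\xi$ of the noise satisfies $\mathbb E|\xi|^4\le C(\mathbb E|\xi|^2)^2$. Suppose one mode $A$ runs from any state $x$. This inequality and the Paley–Zygmund inequality give, for every matrix $F$ and all $t\le\ell$,
$$\mathbb E|F(X_t-A^tx)|^4\le Cg_\ell(F)^4,\qquad \mathbb P\big(|FX_\ell|\ge c\,g_\ell(F)\big)\ge c. \tag{2}$$

## IV. Set-Membership Stability Test

In this section one mode $A$ runs from an arbitrary state $X_0=x$, and $\mathbf S_n$ is its membership set after $n$ steps.

### A. Perturbation of the Spectral Radius

Measuring errors with $g_n$ removes all dependence on the conditioning of $A$.

**Lemma 1.** *Let $n\ge d$ and $\rho(A)\le1+1/n$.*

*(a) We have $\Gamma_{2n}\preceq C\Gamma_n$, and $\|A^h\|_n\le C$ for $h\le n$.*

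*(b) Suppose $g_n(B-A)$ and $g_n(B'-A)$ are at most $1/(2\sqrt n)$. Then for $h\le n$,*
$$\|B^h\|_n\le C,\qquad \Big|\sum_{j<h}B^jy_j\Big|_n^2\le4\sum_{j<h}|y_j|^2,\qquad \|B'^h-B^h\|_n\le C\sqrt n\,g_n(B'-B).$$

*(c) If also $n\Delta\le1$, $\rho(B)\le1\le\rho(B')$, and $\rho(B')-\rho(B)\ge\Delta$, then $g_n(B'-B)\ge c\,n^{d-1/2}\Delta^d$.*

*Proof.* (a) Let $m=\lfloor n/d\rfloor$. The characteristic polynomial of $A^m$ has bounded coefficients. By the Cayley–Hamilton theorem, each $A^{ml+i}$ with $l\le4d$ and $i<m$ is a combination of $A^i,A^{m+i},\dots,A^{(d-1)m+i}$ with bounded coefficients. Cauchy–Schwarz and summation give $\Gamma_{2n}\preceq C\Gamma_n$. The second claim follows from $A^h\Gamma_n(A^h)^\top\preceq\Gamma_{2n}$.

(b) Write the recursion $x_{j+1}=Bx_j+y_j$ as $x_{j+1}=Ax_j+(B-A)x_j+y_j$. By (1) and (a),
$$\max_{j\le n}|x_j|_n\le C|x_0|_n+\tfrac12\max_{j\le n}|x_j|_n+\Big(\sum_j|y_j|^2\Big)^{1/2}.$$
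This gives the first two bounds. The third follows from them and $B'^h-B^h=\sum_{j<h}B^{h-1-j}(B'-B)B'^j$.

(c) We have $\rho(B')^n-\rho(B)^n\ge n\Delta/4$. By Elsner's theorem and (b), this difference is at most $C(\sqrt n\,g_n(B'-B))^{1/d}$. ∎

### B. Size of the Membership Set

Define the random seminorm $\sigma(E)=\sum_{t<n}|EX_t|$. We first bound it from below, uniformly in $x$.

**Lemma 2.** *Let $\delta\in(0,1/2]$, $M=\lceil C\delta^{-2}\rceil$ with $C$ large, and $n\ge(M+1)dm$. For any $A$, with probability at least $1-\delta$,*
$$\sigma(E)\ge c\,m\,(1+\rho(A)^m)^{-d}g_m(E)\quad\text{for all }E.$$

*Proof.* Let $\sum_{i=0}^da_iz^i$ be the characteristic polynomial of $A^m$, so $\sum|a_i|\le(1+\rho(A)^m)^d$. Put $Z_t=\sum_ia_iX_{t+im}$. By Cayley–Hamilton, $Z_t$ is a fixed linear function of $w_t,\dots,w_{t+dm-1}$, and the last $m$ of these have coefficients $A^{m-1},\dots,I$. Thus the $Z_t$ are identically distributed, with covariance $G\succeq c\Gamma_m$.

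Let $\zeta_t=G^{-1/2}Z_t$. The fourth-moment bound gives $\mathbb E|u^\top\zeta_t|\ge c$ for unit vectors $u$. Split the times $t<Mdm$ into residue classes modulo $dm$. Each class consists of $M$ independent vectors, so symmetrization and contraction [16], applied to each class, give
$$\mathbb E\sup_{|u|=1}\Big|\frac1{Mdm}\sum_{t<Mdm}|u^\top\zeta_t|-\mathbb E|u^\top\zeta_0|\Big|\le4\sqrt{d/M}.$$
By Markov's inequality, with probability at least $1-\delta$ we have $\sum_t|e^\top Z_t|\ge cm|G^{1/2}e|$ for all $e$. Apply this to the rows of $E$, and use $\sum_t|EZ_t|\le\sigma(E)\sum_i|a_i|$. ∎

**Proposition 1.** *There is $K(\delta)=C\delta^{-C}$ with the following property. If $n\ge K(\delta)$ and $\rho(A)\le1+1/n$, then with probability at least $1-\delta$ every $E\in\mathbf S_n-A$ satisfies*
$$\sigma(E)+\sum_{t<n}|EA^tx|+n\,g_n(E)\le K(\delta).$$

*Proof.* Consider the deterministic norm $\nu(E)=\sum_{t<n}|EA^tx|+ng_n(E)$. Apply Lemma 2 with $m=\lfloor n/((M+1)d)\rfloor$. Using Lemma 1(a) $O(\log M)$ times gives $g_n\le M^Cg_m$, so $\sigma(E)\ge c\delta^Cng_n(E)$ for all $E$.

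Also, $\sum_{t<n}|X_t-A^tx|_n\le Cn/\delta$ with probability at least $1-\delta$. In that case $\sigma(E)$ and $\sum_t|EA^tx|$ differ by at most $Cng_n(E)/\delta$. Hence, with probability at least $1-2\delta$,
$$\Lambda^{-1}\nu\le\sigma\le\Lambda\nu,\qquad\text{where }\Lambda=C\delta^{-C}. \tag{3}$$

Let $\mathbf W^b$ be the $b$-neighborhood of $\mathbf W$. We claim that
$$\mathbb P(w_t-v\in\mathbf W^b)\le e^{-c|v|+Cb}\quad\text{for all }v\text{ and }b\ge0. \tag{4}$$
Let $R=\operatorname{diam}\mathbf W$. The probability is zero if $|v|>R+b$. If $|v|\le R+b$ and $b>1$, the right side is at least one for large $C$. In the remaining case, considering chords parallel to $v$ gives
$$\operatorname{vol}(\mathbf W\setminus(v+\mathbf W))\ge\operatorname{vol}(\mathbf W)\min(1,|v|/R)\ge c|v|,$$
while $\operatorname{vol}(\mathbf W^b\setminus\mathbf W)\le Cb$. Since $f\ge\kappa$, the claim follows.

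Choose an Auerbach basis $F_1,\dots,F_{d^2}$ for $\nu$. This means $\nu(F_i)=1$, and every matrix in the unit ball has coordinates in $[-1,1]$. Put $b_t=\sum_i|F_iX_t|$. Fix a 1-net of the sphere $\{\nu=r\}$ with at most $(1+2r)^{d^2}$ points. For each net point $E'$, (4) shows that
$$\prod_{j<t}\mathbf 1\{w_j-E'X_j\in\mathbf W^{b_j}\}\,e^{c|E'X_j|-Cb_j}$$
is a nonnegative supermartingale starting at one.

Suppose (3) holds and some $E\in\mathbf S_n-A$ has $\nu(E)\ge r$. By convexity we may take $\nu(E)=r$. For the nearest net point all indicators equal one, so the product at time $n$ is at least $e^{cr/\Lambda-C\Lambda}$. The probability of this is at most $(1+2r)^{d^2}e^{C\Lambda-cr/\Lambda}$, which is at most $\delta$ for $r=C\Lambda^3$. Replacing $\delta$ by $\delta/3$ completes the proof. ∎

From now on we write $K=K(1/2)$.

### C. Time to a Certificate

Proposition 1 and Lemma 1 show that $\rho(A)^n$ is known to accuracy $n^{-1/(2d)}$. A gap $\Delta$ therefore becomes visible once $n\Delta$ exceeds $n^{-1/(2d)}$, long before $n\Delta$ reaches one.

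**Theorem 1.** *Let $\rho(A)\ne1$, and let $\tau$ be the first $n$ for which $\mathbf S_n$ lies inside $\{\rho<1\}$ or inside $\{\rho>1\}$. For every initial state and integer $j\ge1$,*
$$\mathbb P\big(\tau>jC\max(1,|\rho(A)-1|^{-\beta})\big)\le2^{-j}.$$

*Proof.* Since the initial state is arbitrary, it suffices to treat $j=1$. Write $\rho=\rho(A)$, and let $\Delta_0$ be a small constant.

*Case $\rho\le1+\Delta_0$.* Put $\Delta=\min(\Delta_0,|\rho-1|)$ and $n=\lceil C_1\Delta^{-\beta}\rceil$. Choose $C_1$ large, and then $\Delta_0$ so small that $4K^2\le n\le1/\Delta$. On the event of Proposition 1 with $\delta=1/2$, suppose a feasible $B$ is not strictly on the same side of $\{\rho=1\}$ as $A$. Lemma 1(c) gives
$$K\ge ng_n(B-A)\ge cn^{d+1/2}\Delta^d\ge cC_1^{d+1/2},$$
which is false for large $C_1$.

*Case $\rho>1+\Delta_0$.* Every feasible $B$ has $|(B-A)X_t|\le\operatorname{diam}\mathbf W$. By Lemma 2 with $m=d$, after a constant number of steps and with probability at least $3/4$, all feasible $B$ have $g_d(B-A)\le C\rho^{d^2}$. Cayley–Hamilton gives $\Gamma_{d+1}\preceq C\rho^{2d}\Gamma_d$. So $\|A\|_d\le C\rho^d$, and then $\|B\|_d\le C\rho^{d^2}$.

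Suppose such a $B$ has $\rho(B)\le1$ and is still feasible at time $t+d$. Let $\chi(z)=\sum b_iz^i$ be its characteristic polynomial. The residuals of $B$ lie in $\mathbf W$ and $\chi(B)=0$, so $|\sum_ib_iX_{t+i}|_d\le C\rho^{d^3}$.

Take a complex unit vector $u$ with $u^*A=\lambda u^*$ and $|\lambda|=\rho$. Then $|u^*v|\le C\rho^d|v|_d$ for all $v$, and $|u^*X_{t+i}-\lambda^iu^*X_t|\le C\rho^d$ for $i\le d$. Therefore
$$\Delta_0^d\,|u^*X_t|\le|\chi(\lambda)u^*X_t|\le C\rho^{d^3+d}.$$
On the other hand, $u^*X_t$ is $\lambda^{t-1}u^*w_0$ plus an independent term. Thin slabs have uniformly small probability under $f$, so $|u^*X_t|\ge c\rho^{t-1}$ with probability at least $3/4$. The two bounds are incompatible when $t$ is a large constant. ∎

**Corollary 1.** *Play the modes in order, leaving a mode as soon as its membership set contains no Schur matrix. This policy needs to know only $\mathbf W$, switches at most $q-1$ times, and has regret at most $C\sum_{p\ne s}\max(1,(\rho(A_p)-1)^{-\beta})$.*

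*Proof.* Mode $s$ is never left. Apply Theorem 1 to the other modes. ∎

## V. Bandit Policy with a Shared State

The policy of Corollary 1 pays separately for each mode to build a large state. We now build one such state and pass it from mode to mode.

The policy works in stages, each of which halves the number of candidates. For a stage with $k\ge2$ candidates, set
$$n=\big\lceil k^{-(2d-1)/(2d+1)}\Delta^{-\beta}\big\rceil,\qquad T=kn,\qquad\eta=n^{-1/2},\qquad\varepsilon=k^dn\Delta .$$
We assume $\Delta\le q^{-C_*}$ and write $o(1)$ for any quantity bounded by $Ck^C\Delta^c$. Examples are $\eta$, $\varepsilon$, and $T\Delta$. Only finitely many such bounds occur, and we make them all small by choosing $C_*$ last. Note that
$$T\asymp(k/\Delta^d)^{2/(2d+1)},\qquad (n\Delta)^d\asymp\eta\,k^{1/2-d}. \tag{5}$$

### A. Structure of Undecided Modes

A mode is *undecided* if $\mathbf S$ meets both $\{\rho\le1-\Delta\}$ and $\{\rho\ge1+\Delta\}$. Otherwise we know with certainty whether it is stable. By convexity, an undecided mode has feasible matrices $B^\pm$ with $\rho(B^\pm)=1\pm\Delta$. We call $F=B^+-B^-$ a *witness*.

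A mode is *screened* if $\rho(A)\le1+1/n$ and $g_n(B-A)\le K/n$ for all $B\in\mathbf S$.

**Lemma 3.** *For a screened undecided mode, there is $\varsigma\in\{-1,1\}$ such that every eigenvalue of every $B\in\mathbf S$ is within $C\varepsilon/n$ of $\varsigma$. Every witness satisfies $g_T(F)\ge c/n$.*

*Proof.* We use an elementary fact: if $|z^h-1|\le a\le1/2$ for all $h\le n$, then $|z-1|\le2a/n$. It follows from $z^n-1=(z-1)\sum_{h<n}z^h$.

By Lemma 1(b), for each $h\le n$ the powers $B^h$ of feasible matrices are bounded and within $C\eta$ of each other in $\|\cdot\|_n$. Let $\mu$ be an eigenvalue of $B^+$ with $|\mu|=1+\Delta$, and let $\lambda_j$ be the eigenvalues of $B^-$. Comparing the characteristic polynomials of $(B^\pm)^h$ at $\mu^h$ gives
$$\prod_j|\mu^h-\lambda_j^h|\le C\eta,\qquad\text{with each factor at least }h\Delta. \tag{6}$$
By (5), each factor is at most $C\varepsilon$ when $n/2\le h\le n$. Taking quotients of powers gives $|(\lambda_j/\mu)^h-1|\le C\varepsilon$ for all $h\le n$. Thus $|\lambda_j-\mu|\le C\varepsilon/n$.

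The $\lambda_j$ are closed under conjugation, so $|\mu-\bar\mu|\le C\varepsilon/n$. Hence $\mu$ and all $\lambda_j$ are within $C\varepsilon/n$ of one sign $\varsigma$. Since $\eta^{1/d}\le C\varepsilon$, Elsner's theorem gives $|(\varsigma\lambda)^h-1|\le C\varepsilon$ for every eigenvalue $\lambda$ of a feasible matrix and all $h\le n$. The first claim follows.

In particular $\rho(A)\le1+1/T$. Lemma 1(a) gives $g_T\le k^Cg_n$, so $\sqrt T\,g_T(B^\pm-A)=o(1)$. Lemma 1(c) with horizon $T$ now gives $g_T(F)\ge cT^{d-1/2}\Delta^d\ge c/n$. ∎

The sign $\varsigma$ is known, since it is the sign of the trace of any feasible matrix. After screening, we multiply $X_t$ by the product of the signs of the modes played since then. This replaces $A_p,\mathbf S_p$ by $\varsigma_pA_p,\varsigma_p\mathbf S_p$ and multiplies each $w_t$ by a predictable sign. The norms in (2) and Proposition 1 are unchanged. We work in these variables, so that $\varsigma=1$.

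By Lemma 3, the next lemma applies to screened undecided modes for all $\ell$ up to any fixed multiple of $T$.

**Lemma 4.** *Let $\ell\ge4d$ and $h=\lfloor\ell/(2d)\rfloor$, and suppose the eigenvalues of $A$ are within $1/(10\ell)$ of one. For each integer $|j|\le\ell$ there are $|a_i|\le C$ and $|a_i'|\le C/\ell$ such that*
$$A^j=\sum_{i<d}a_iA^{ih},\qquad (A-I)A^j=\sum_{i<d}a_i'A^{ih}. \tag{7}$$
*Consequently, for $t<\ell$ and $1\le m\le\ell$,*
$$|EA^tx|\le\frac C\ell\sum_{j<\ell}|EA^jx|,\qquad g_m(E)^2\le\frac{Cm}\ell\,g_\ell(E)^2. \tag{8}$$

*Proof.* The functions $z^{j/h}$ and $(z^{1/h}-1)z^{j/h}$ are analytic on $|z-1|\le1/2$, where they are bounded by $C$ and $C/\ell$. Interpolate them at the eigenvalues of $A^h$, counted with multiplicity. These lie in $|z-1|\le1/4$, so Hermite's contour formula bounds the coefficients and gives (7).

For (8), expand $A^t=A^{t-j}A^j$ by (7) and average over $0\le j<\ell/2$. This gives the first bound. It also gives $\|EA^t\|^2\le Cg_\ell(E)^2/\ell$, which we sum over $t<m$. ∎

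We measure progress on a screened mode by the symmetric convex set
$$\mathbf U=\{x:\ |(B-A)A^tx|\le K'/n\ \text{ for all }B\in\mathbf S,\ t<n\},$$
which grows as data arrive. Choose the constant $K'$ large enough for two properties to hold.

- $\mathbf U$ contains the unit ball of $|\cdot|_n$. This follows from (1) and Lemma 1(a).
- Playing the mode for $n$ steps from $x$ puts $x$ in $\mathbf U$ with probability at least $1/2$. This follows from Proposition 1 and (8).

The set cannot grow much before the mode is decided.

**Lemma 5.** *For a screened undecided mode, every $x\in\mathbf U$ has $|x|_n\le Ck^{d^2}$.*

*Proof.* Let $h=\lfloor n/d\rfloor$, $N=A^h-I$, and $N^\pm=(B^\pm)^h-I$. These matrices are bounded in $\|\cdot\|_n$, and $\|N^\pm-N\|_n\le C\eta$. For $i<d$ and $B=B^\pm$,
$$(B^h-A^h)A^{ih}x=\sum_{j<h}B^{h-1-j}(B-A)A^{j+ih}x .$$
By Lemma 1(b) and $x\in\mathbf U$, this vector has $|\cdot|_n$-norm at most $C\eta$. Hence $|(N^\pm-N)N^ix|_n\le C\eta$ for $i<d$.

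Let $\gamma=c_1k^{-d}$ with $c_1$ small, and suppose $|x|_n\ge\gamma^{-d}$. The eigenvalues of $N$ are $O(\varepsilon)$, so Cayley–Hamilton gives $\|N^d\|_n\le C\varepsilon\le\gamma^d$. There is thus a first $i<d$ with $|N^{i+1}x|_n\le\gamma|N^ix|_n$, and this $i$ has $|N^ix|_n\ge1/\gamma$. The vector $v=N^ix/|N^ix|_n$ satisfies
$$|Nv|_n\le\gamma,\qquad|(N^\pm-N)v|_n\le C\eta\gamma .$$

Complete $v$ to an orthonormal basis for $|\cdot|_n$. Multilinearity gives $|\det N^\pm-\det N|\le C\eta\gamma$. So the characteristic polynomials of $N^+$ and $N^-$ differ by at most $C\eta\gamma$ in the constant coefficient, and by at most $C\eta$ in the others.

Evaluate both polynomials at $\mu^h-1$, which is $O(\varepsilon)$ and is a root of the first. By (5) and (6),
$$c\eta k^{-d}\le(h\Delta)^d\le C\eta(\gamma+\varepsilon).$$
This is false for small $c_1$. ∎

### B. The Policy

We need states at which many witnesses are large. From the witnesses of the undecided modes, remove a basis of their span with maximal volume, and repeat until none remain. This splits the modes into *groups* of size at most $d^2$. Let $r$ be a mode in the last group. By Cramer's rule, $F_r$ is a combination of the witnesses of any one group with coefficients in $[-1,1]$. Hence
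$$\max_{p\in\text{group}}|F_px|\ge|F_rx|/d^2\quad\text{for every group and every }x. \tag{9}$$

It is therefore enough to keep the single signal $y_t=F_rX_t$ large. A mode under test may drive this signal toward zero. But its mean trajectories are nearly polynomials, so a mode that moves $y_t$ quickly will soon make it large again if we keep playing it. The policy does so with probability proportional to the estimated drift.

---

**Algorithm 1** (one stage, with constants $K_1,K_2\ge1$)

The membership sets start afresh and use only the transitions in lines 1 and 6.

1. *Screen:* play each of the $k$ modes for $n\lceil\log_2(10k)\rceil$ steps.
2. **While** more than $k/2$ modes are undecided, run a *round* (lines 3–8).
3. Choose witnesses, groups, and the mode $r$.
4. *Pump:* set $L\leftarrow L_0:=K_2(1/n+\|F_r\|\sqrt T)$, and play $r$ until $|y_t|\ge L$.
5. **For** each group, run lines 6–8.
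6. *Visit:* take the mode $p$ in the group with largest $|F_pX_t|$, and play it for $n$ steps.
7. Pick $B\in\mathbf S_p$, and let $\widehat D=\sum F_r(B-I)X_t$, summed over the visit.
8. *Hold:* with probability $\min(1,4|\widehat D|/L)$, double $L$ and keep playing $p$ until $|y_t|\ge L$. Otherwise set $L\leftarrow L-|\widehat D|$.

A round ends early if $L<L_0/10$, or if it has spent $K_1T$ steps in line 8.

---

In the next two statements, all undecided modes are assumed to be screened.

**Lemma 6.** *Given the past before a visit, the expected duration of the hold after it is at most $Cn$, where $C$ does not depend on $K_1,K_2$.*

*Proof.* Start the clock at the visit. Write $x=X_0$, $A=A_p$, $F=F_r$, and $H=K_1T$, and let $L$ be the current level. Imagine that $p$ is played forever, and let $\theta$ be the first $t\ge n$ with $|y_t|\ge2L$, capped at $H$. We must bound $\mathbb E[\min(1,4|\widehat D|/L)\,\theta]$.

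Let $D=\sum_{t<n}F(A-I)X_t$ be the true drift. By Proposition 1 with $\delta=1/(100K_1k)$,
$$\mathbb P\big(|\widehat D-D|>\|F\|K(\delta)\big)\le\delta. \tag{10}$$
Since $L\ge\|F\|\sqrt T/10$, replacing $\widehat D$ by $D$ costs at most $H(\delta+40K(\delta)/\sqrt T)\le n$.

Put $a=(\mathbb E|D|^2)^{1/2}$, which we may assume is positive. For $2n\le\ell\le H$, let $b_\ell=\max_{\ell/2\le t\le\ell}|FA^tx|$. For $t<n$, the second identity in (7) with $j=t-\lceil\ell/2\rceil$ gives $|F(A-I)A^tx|\le Cb_\ell/\ell$. With $j=0$ it gives $g_n(F(A-I))\le Cg_\ell(F)/\ell$. By (2),
$$a\le C\,\frac n\ell\,\big(b_\ell+g_\ell(F)\big). \tag{11}$$

Let $m\le\infty$ be the least integer with $g_m(F)\ge C_1L$. By (2), we can fix $C_1$ so that $m$ steps from any state end with $|y|\ge2L$ with probability at least $c$. Let $\ell_0=C_2n(1+L/a)$ with $C_2$ large. We claim that
$$\mathbb P(\theta>\ell)\le C(\ell_0/\ell)^4\quad\text{for all }\ell\ge\ell_0. \tag{12}$$

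This is trivial for $\ell\ge H$. If $\ell<\min(m,H)$, then $g_\ell(F)<C_1L$, and (11) gives $b_\ell\ge4L\ell/\ell_0$. On the event $\theta>\ell$, at the time attaining $b_\ell$, the signal must differ from its mean by at least $2L\ell/\ell_0$. The fourth-moment bound in (2) gives (12).

In particular, when $m$ is finite, (12) holds at $\ell_1=\max(\lceil\ell_0\rceil,m-1)$. After $\ell_1$, every $m\le2\ell_1$ steps multiply the tail probability by at most $1-c$. This proves the claim.

Thus $\mathbb E\theta^2\le C\ell_0^2$, and Cauchy–Schwarz gives
$$\mathbb E[\min(1,4|D|/L)\,\theta]\le C\min(1,4a/L)\,n(1+L/a)\le Cn.\qquad∎$$

Call a visit *productive* if it decides the visited mode or at least doubles the volume of its set $\mathbf U$.

**Proposition 2.** *For suitable $K_1,K_2$, given the past, each round has expected duration at most $CT$ and contains at least $ck$ productive visits in expectation.*

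*Proof.* Take $\ell=C_3T$. Applied to mode $r$, Lemma 3 and (8) give
$$g_\ell(F_r)\ge c\sqrt{C_3}\,\big(1/n+\|F_r\|\sqrt T\big).$$
If $C_3$ is large in terms of $K_2$, then by (2) every $\ell$ steps end the pump with probability at least $c$. The rest of the round takes at most $(K_1+1)T$ steps. This proves the first claim.

Each of the following events has probability at least $9/10$.

1. The holds use fewer than $K_1T$ steps. This follows from Lemma 6 and Markov's inequality when $K_1$ is large, since there are at most $k$ visits.
2. The level stays at least $L_0/10$. Indeed, $1/L$ is a supermartingale. For $u=|\widehat D|/L<1/4$, line 8 multiplies it on average by $2u+(1-4u)/(1-u)\le1$, and for $u\ge1/4$ line 8 halves it.
3. The errors $|\widehat D-D|$ sum to at most $\|F_r\|\sqrt T$. This follows from (10).
4. After the pump, all partial sums of the martingale $\sum F_rw_t$ have norm at most $C\|F_r\|\sqrt{K_1T}$. This is Doob's inequality.

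We have $|y|\ge L$ after the pump and after each hold. A visit changes $y$ by $D+\sum F_rw_t$, and if no hold follows, it lowers $L$ by $|\widehat D|$. Suppose all four events occur and $K_2$ is large in terms of $K_1$. Then every group is visited, and every visit starts with
$$|y|\ge L_0/10-C\|F_r\|\sqrt{K_1T}\ge K_2/(20n).$$
There are at least $k/(2d^2)$ groups. So the expected number of visits starting with $|y|\ge K_2/(20n)$ is at least $ck$.

Consider such a visit, to mode $p$ from state $x$. By (9), $|F_px|>4dK'/n$ when $K_2$ is large. The matrices $B^\pm$ defining $F_p$ are still feasible, so $x\notin2d\,\mathbf U_p$. With conditional probability at least $1/2$, the visit puts $x$ in the new set $\mathbf U_p'$.

In that case the visit is productive. To see this, let $V$ be the $(d-1)$-dimensional volume of the projection of $\mathbf U_p$ onto $x^\perp$. By symmetry, the longest chord of $\mathbf U_p$ parallel to $x$ is the central one, so $\operatorname{vol}\mathbf U_p\le|x|V/d$. Steiner symmetrization along $x$ gives $\operatorname{vol}\mathbf U_p'\ge2|x|V/d$. ∎

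### C. Regret Bound

**Theorem 2.** *There is $C_*$, depending only on $d$ and the noise law, such that the following holds for $q\ge2$ and $\Delta\le q^{-C_*}$. A policy that knows $\Delta$ and the noise law identifies the stable mode without error, from any initial state, in expected time at most*
$$C\,(q/\Delta^d)^{2/(2d+1)}\log q .$$
*Its regret obeys the same bound.*

*Proof.* Consider line 1 of a stage. If $\rho(A_p)\le1+1/n$, each block of $n$ steps screens mode $p$ with probability at least $1/2$, by Proposition 1. Otherwise each block decides it with probability at least $1/2$, by Theorem 1, since $Cn^\beta\le n$. So with probability at least $9/10$, all undecided modes are screened.

Suppose this happens. Each $\mathbf U_p$ contains the unit ball of its norm $|\cdot|_n$. By Lemma 5, it stays within radius $Ck^{d^2}$ while $p$ is undecided. Each mode therefore has at most $C\log k$ productive visits. By Proposition 2, the expected number of rounds is at most $C\log k$, and the expected duration of the stage is at most $CT\log k$.

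Stop the stage after $K_3T\log k$ steps, and restart it if it has not finished. For large $K_3$, each attempt finishes with probability at least $1/2$, from any state. A finished stage either certifies the stable mode or eliminates at least half of the candidates. These decisions are correct because membership sets contain the truth.

Continue with the remaining candidates until the stable mode is certified or is the only one left, and then play it forever. By (5), the expected durations of the stages are bounded by a geometric series with the stated sum. ∎

## VI. Lower Bound

Nearly identical Jordan blocks show that both exponents are optimal. We assume that
$$\int|f(w)-f(w-v)|\,dw\le C|v|\quad\text{for all }v. \tag{13}$$
This holds for the uniform law and for truncated Gaussian laws on $\mathbf W$.

**Theorem 3.** *Assume (13), $X_0=0$, and $2\le q\le\Delta^{-1/2}$. Every policy has regret at least $c\,(q/\Delta^d)^{2/(2d+1)}$ on some system of Sect. III.*

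*Proof.* Let $J$ be the matrix with ones on the superdiagonal and zeros elsewhere. Put
$$A^-=(1-\Delta)I+J,\qquad A^+=A^-+(2\Delta)^de_de_1^\top .$$
The eigenvalues of $A^+$ are $1-\Delta+2\Delta\omega$ with $\omega^d=1$. Thus $\rho(A^\pm)=1\pm\Delta$.

Let $T=\lfloor c_2(q/\Delta^d)^{2/(2d+1)}\rfloor$ with $c_2\le1$, so that $T\le1/\Delta$. We may assume $T\ge1$, since the first pull alone gives regret at least $1/2$ for some $s$. Let $\mathbb P_s$ be the law of the first $T$ steps when mode $s$ is $A^-$ and the others are $A^+$. Let $\mathbb P_0$ be the law when all modes are $A^+$.

Conjugating $A^+$ by $\operatorname{diag}(T^{d-1},\dots,T,1)$ gives a matrix of spectral norm at most $1+C/T$. So $\|(A^+)^j\|\le CT^{d-1}$ for $j\le T$, and $\mathbb E_0|X_t|^2\le CT^{2d-1}$ for $t\le T$.

Couple $\mathbb P_0$ and $\mathbb P_s$ step by step. By (13),
$$\operatorname{TV}(\mathbb P_0,\mathbb P_s)\le C\Delta^d\,\mathbb E_0\sum_{t<T}\mathbf 1\{\alpha_t=s\}|X_t| .$$
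The average over $s$ is at most $C\Delta^dT^{d+1/2}/q$, which is at most $1/4$ for small $c_2$. Hence the average regret is at least
$$\frac1q\sum_{s=1}^q\sum_{t<T}\big(\mathbb P_0(\alpha_t\ne s)-\operatorname{TV}(\mathbb P_0,\mathbb P_s)\big)\ge T\Big(1-\frac1q-\frac14\Big)\ge\frac T4.\qquad∎$$

Taking $q=2$ shows that the exponent $\beta$ in Theorem 1 and Corollary 1 cannot be improved. The example also shows the role of the hard edge of the noise. With Gaussian noise, the Kullback–Leibler divergence between $\mathbb P_0$ and $\mathbb P_s$ is at most $C(T\Delta)^{2d}$ for $T\le1/\Delta$, and the classical barrier $c/\Delta$ returns.

## VII. Conclusion

Under (13), finding the stable mode has minimax regret $\Theta(\Delta^{-2d/(2d+1)})$ for fixed $q$. When $\Delta$ is polynomially small in $q$, the dependence on $q$ is $q^{2/(2d+1)}$ up to a factor $\log q$. We do not know whether this factor is needed. Our bounds count samples only, and an efficient version of the nonconvex stability check on the membership set remains to be found.
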